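# Stronger Augmentation May Reverse Its Effect Θ(1/ε²) Times in Graph Contrastive Learning with Unrestricted Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Contrastive Learning (GCL) is commonly tuned by varying a dropout rate. Liu, Tang and Liu (2024) assume that stronger augmentation weakens alignment, and they observe downstream performance that rises and then falls. Must these curves be so regular, and how many rates must one try? We answer both questions for population InfoNCE minimizers over unrestricted encoders into the unit ball, representing each node by its average view embedding. Under a mild non-degeneracy condition, the squared changes in alignment error and downstream loss between two rates are at most a constant times the increase in the optimal InfoNCE loss. Conversely, near a suitable base point, every finite sequence that strictly obeys this law with a smaller constant is realized, to any accuracy, by label-preserving edge dropout on a finite graph. Hence, at fixed temperature and number of negatives, stronger dropout can improve alignment by ε on Θ(1/ε²) separate occasions. In the worst case, a rule that sees only the loss and alignment curves needs Θ(1/ε²) candidate rates to include an ε-optimal one.

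## 1 Introduction

GCL trains an encoder to agree on two randomly perturbed views of a node and to distinguish views of different nodes (Zhu et al., 2020). The result depends heavily on the strength of the perturbation. Tian et al. (2020) describe a reverse-U relation between downstream performance and the information shared by the views. Wang et al. (2022) explain the benefit of stronger augmentation through overlap between views of the same class.

Liu, Tang and Liu (2024) argue that the benefit comes with a loss of alignment. Their Assumption 2.2 says that the augmentation distance $\delta_{aug}$ grows with the augmentation strength. Their Theorem 2.6 bounds the downstream loss from below using the InfoNCE loss and $\delta_{aug}$, and they propose to choose augmentations by balancing these two quantities. However, a one-sided bound at each strength does not say how the downstream loss moves from one strength to the next.

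In this paper we determine, locally and up to constants, how the three quantities can move together. We work with population minimizers over unrestricted encoders into the unit ball, and with view-averaged node embeddings.

Our main contributions are as follows. (1) We prove a square-root law. On every non-degenerate graph, an increase of $\Delta$ in the optimal InfoNCE loss changes alignment and downstream loss by $O(\sqrt\Delta)$. (2) We prove a local converse. In particular, on a short interval of dropout rates, alignment and downstream loss can approximate two independently prescribed Hölder-1/2 curves with fixed starting values and Hölder constant 1. Every view in these examples determines its label. (3) We show that the worst-case number of reversals of size ε is $\Theta(\varepsilon^{-2})$. (4) We show that $\Theta(\varepsilon^{-2})$ is also the optimal length of a shortlist of rates computed from the loss and alignment curves.

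## 2 Augmentation and Alignment

### 2.1 Preliminaries

Let $\mathcal G$ be a finite graph with node features and labels $y(v)$. An anchor $v$ is a uniformly random node. To draw a *view* $X$ of $v$ at rate $p\in(0,1)$, delete each edge independently with probability $p$. Then record the connected component of $v$, with its features, as a rooted graph up to isomorphism. *View invariance*, which is Assumption 2.1 of Liu et al., means that every view determines the label of its anchor.

An encoder $f$ is any map from views to the unit ball of $\ell^2$. Fix a temperature $\tau>0$ and a number of negatives $M\ge2$, and write $\beta=1/\tau$. Let $X^1,X^2$ be conditionally independent views of one anchor. Let $X_1^-,\dots,X_M^-$ be independent views of fresh anchors. The InfoNCE loss is

$$L_p(f)=-\beta\,\mathbb E\langle f(X^1),f(X^2)\rangle+\mathbb E\log\sum_{j=1}^M e^{\beta\langle f(X^1),f(X_j^-)\rangle}.$$

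Its minimum $L^*(p)$ is attained, because the Gram matrices of encoders form a compact set.

**Assumption 2.1 (Non-degeneracy).** For some $\alpha>0$, every class has frequency at least $\alpha$. Moreover, some finite-valued attribute $\chi(v)$ can be read from every view of $v$, and two independent anchors have different attributes with probability at least $\alpha$.

Under view invariance with at least two classes, one can take $\chi=y$. Under edge dropout, the feature of the root is another candidate.

**Definition 2.2 (Alignment Error and Mean CE Loss).** Let $\bar f(v)=\mathbb E[f(X)\mid v]$ and $\mu_j=\mathbb E[\bar f(v)\mid y(v)=j]$. Define

$$D_p(f)=1-\mathbb E\langle f(X^1),f(X^2)\rangle,\qquad R_p(f)=\mathbb E\left[-\log\frac{e^{\langle\bar f(v),\mu_{y(v)}\rangle}}{\sum_je^{\langle\bar f(v),\mu_j\rangle}}\right].$$

For a unit-norm encoder, $D_p(f)=\mathbb E\|f(X)-\bar f(v)\|^2$. So $D$ and $R$ are the quantities $\delta_{aug}^2$ and $\hat{\mathcal L}_{\rm CE}$ of Liu et al., with the original node represented by its view average. Appendix B explains this convention, and treats unit-norm encoders of finite width.

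### 2.2 How Much Can Augmentation Change the Encoder

A view at a higher rate can be simulated from a view at a lower rate. This alone constrains the trained encoder.

**Theorem 2.3 (Square-Root Law).** *The function $L^*$ is nondecreasing, with values in $[\log M-\beta,\log M]$. If Assumption 2.1 holds, there is a constant $C_1=C_1(\tau,\alpha)$ with the following property. If $p\le q$, $L_p(f)\le L^*(p)+\eta$ and $L_q(g)\le L^*(q)+\eta$, then*

$$\big(D_q(g)-D_p(f)\big)^2+\big(R_q(g)-R_p(f)\big)^2\le C_1\big(L^*(q)-L^*(p)+\eta\big).\tag{1}$$

The proof is in Appendix A.1. Taking $p=q$ and $\eta=0$ shows that all minimizers at rate $p$ share the same values, which we call $D^*(p)$ and $R^*(p)$.

Summing (1) shows that the squared increments of these two curves, along any increasing sequence of rates, total at most $C_1\beta$. This bound is independent of the size of the graph and of $M$. The proof applies equally to a bounded receptive field and to feature masking, as long as Assumption 2.1 holds.

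### 2.3 Which Curves Can Occur

Inequality (1) fixes neither the sign of a change nor any relation between the two changes. The next theorem shows that it is nevertheless locally complete, up to its constant.

**Theorem 2.4 (Realization).** *Fix $\tau>0$, $M\ge2$ and $p_*\in(0,1)$. There are a closed interval $I\subset(0,1)$ with $p_*$ in its interior, a box $B\subset\mathbb R^3$ with nonempty interior, and a constant $C_2>0$ with the following property.*

*Let $J\subset I$ be a finite set or a closed interval. Let $\xi=(\ell,d,\rho):J\to B$ be continuous, and suppose that for all $p<q$ in $J$,*

$$\ell(q)-\ell(p)\ \ge\ C_2\Big[(q-p)+\big(d(q)-d(p)\big)^2+\big(\rho(q)-\rho(p)\big)^2\Big].\tag{2}$$

*Then for every $\eta>0$ there is a finite graph, with two balanced classes and exact view invariance, such that*

$$\big\|(L^*(p),D^*(p),R^*(p))-\xi(p)\big\|_\infty\le\eta\qquad\text{for all }p\in J.$$

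The proof is in Appendix A.2. For a finite sequence of triples in $B$, we may choose the rates so close together that the term $q-p$ is negligible. The sequence is therefore realizable to any accuracy if every pair satisfies $(\Delta d)^2+(\Delta\rho)^2<\Delta\ell/C_2$. By Theorem 2.3, the condition $(\Delta d)^2+(\Delta\rho)^2\le C_1\Delta\ell$ is necessary.

In the construction, each anchor carries its label and several independent random vectors, which we call tokens. The optimal encoder divides its norm between the label and one token. As the rate increases, that token is disconnected and another takes its place. The replacement is more reliable in some views and less reliable in others. This changes the division of the norm to first order, while the loss need only increase to second order.

**Corollary 2.5 (Prescribed Curves).** *Fix $\tau$, $M\ge2$ and $p_*$. There are an interval $J=[p_*,p_{**}]$ of positive length, an affine function $\ell$, and numbers $d_*,\rho_*$ with the following property. Let $a,b:J\to\mathbb R$ vanish at $p_*$ and satisfy*

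$$|a(q)-a(p)|,\ |b(q)-b(p)|\le\sqrt{|q-p|}.$$

*Then $(\ell,\ d_*+a,\ \rho_*+b)$ is a uniform limit on $J$ of curves $(L^*,D^*,R^*)$ of finite graphs with two balanced classes and exact view invariance.*

Taking $a$ decreasing shows that Assumption 2.2 of Liu et al. can fail when the encoder is retrained at each rate. Replacing $b$ by $-b$ reverses the downstream trend and leaves the limiting loss and alignment curves unchanged.

## 3 Finding the Best Dropout Rate

Throughout this section, $\tau$, $M\ge2$ and $\alpha\le1/2$ are fixed, and graphs satisfy Assumption 2.1. The proofs are in Appendix A.3.

### 3.1 Oscillation Perspective

Say that a curve $F$ has $N$ *drops of size ε* if there are rates $p_1<q_1\le p_2<\dots\le p_N<q_N$ with $F(q_i)\le F(p_i)-\varepsilon$ for all $i$. Each drop of $D^*$ is an occasion on which stronger augmentation improves alignment.

**Corollary 3.1 (Number of Reversals).** *As $\varepsilon\to0$, the maximum over graphs of the number of drops of size ε is $\Theta(\varepsilon^{-2})$ for each of $D^*$, $-D^*$, $R^*$ and $-R^*$. The lower bounds hold under exact view invariance.*

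Thus neither curve need be unimodal, and their total variation is unbounded over graphs.

### 3.2 Selection Perspective

A *shortlist rule* on an interval $J$ receives the curves $L^*$ and $D^*$ on $J$, each with uniform error at most $\eta$, and outputs a list of rates in $J$. It *succeeds* if some listed rate has $R^*(p)\le\inf_JR^*+\varepsilon$. This covers every rule that balances augmentation distance against the InfoNCE loss, or against the mutual information estimate $\log M-L^*$.

**Corollary 3.2 (Optimal Shortlist Length).**

1. *If $\eta\le\varepsilon^2/(4C_1)$, then on any interval there is a rule that uses only the loss curve, lists at most $2C_1\beta\varepsilon^{-2}+3$ rates, and always succeeds.*
2. *Let $J$ be the interval of Corollary 2.5 and let $\eta>0$. Suppose a randomized rule succeeds with probability at least $1/2$ on every view-invariant graph and every admissible input. Then its maximum list length is at least $\frac12\lfloor|J|/(8\varepsilon^2)\rfloor$.*

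The first list works for all non-degenerate labelings of the graph at once. Knowing the alignment curve does not improve the worst-case order of its length.

## 4 Conclusion

For unrestricted population minimizers with view-averaged embeddings, alignment and downstream loss move by at most a constant times the square root of the increase in InfoNCE loss. Locally, this is the only constraint on their successive values, up to the constant.

The examples are large artificial graphs with deep receptive fields. The interval and box in Theorem 2.4 are not explicit, and our bound on $C_1$ is exponential in $1/\tau$. The examples show that the regular curves seen in practice must come from further properties of the data, the architecture or the optimizer.

## A Theoretical Proof

### A.1 Proof of Theorem 2.3

A *view model* consists of a random labeled anchor $v$ and a conditional law of its view $X$. The quantities $L$, $D$, $R$ and $L^*=\inf L$ make sense in any view model. Write

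$$k_f(x,x')=\langle f(x),f(x')\rangle,\qquad U(f)=\tau\,\mathbb E\log\sum_je^{\beta k_f(X,X_j^-)},$$

so that $\tau L=U+D-1$.

The kernels $k_f$ form a convex set, since $\sqrt{1-t}\,f\oplus\sqrt t\,g$ is an encoder. The functional $D$ is affine in the kernel. Along a segment of kernels with direction $\Delta$, put $\Delta_j=\Delta(X,X_j^-)$. Then

$$U'=\mathbb E\sum_j\omega_j\Delta_j,\qquad U''=\beta\,\mathbb E\min_{c\in\mathbb R}\sum_j\omega_j(\Delta_j-c)^2.\tag{3}$$

Here the softmax weights $\omega_j$ sum to one and lie in $[e^{-2\beta}/M,\ e^{2\beta}/M]$.

**Lemma A.1 (Stability).** *In a view model satisfying Assumption 2.1, if $L(f),L(g)\le L^*+\eta$, then*

$$(D(f)-D(g))^2+(R(f)-R(g))^2\le C_1(\tau,\alpha)\,\eta.$$

*Proof.* Let $\Delta=k_f-k_g$. Let $\kappa$ and $s^2$ be the mean and variance of $\Delta(X,X')$, where $X,X'$ are independent views of independent anchors $v,v'$. Exchanging $f$ and $g$ if necessary, assume $\kappa\ge0$.

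*The variance.* By symmetry of $\Delta$ and the Efron–Stein inequality, $s^2\le2\,\mathbb E\operatorname{Var}(\Delta\mid X)$. Hence (3) gives

$$U''\ge\beta e^{-2\beta}(1-1/M)\,\mathbb E\operatorname{Var}(\Delta\mid X)\ge\beta e^{-2\beta}s^2/4.$$

At the midpoint kernel, $\tau L$ therefore lies at least $\beta e^{-2\beta}s^2/32$ below the average of its endpoint values. It is also at least $\tau L^*$. So

$$s^2\le32\tau^2e^{2\beta}\eta.\tag{4}$$

*The downstream loss.* The logits of class $j$ at $v$ under the two encoders differ by $\kappa+\epsilon_j(v)$, where $\epsilon_j(v)=\mathbb E[\Delta-\kappa\mid v,\ y(v')=j]$. Jensen's inequality gives $\alpha\,\mathbb E\sum_j\epsilon_j^2\le s^2$. Cross-entropy ignores a common shift of the logits and is 2-Lipschitz in the maximum norm. Thus

$$|R(f)-R(g)|\le2s/\sqrt\alpha.\tag{5}$$

*The alignment error.* By (3), $|U(f)-U(g)-\kappa|\le e^{2\beta}s$. Therefore

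$$|D(f)-D(g)|\le\tau\eta+e^{2\beta}s+\kappa.\tag{6}$$

It remains to bound $\kappa$. Convexity does not do this, because the loss ignores constant shifts of the kernel. We instead find a nearly constant coordinate of $f$ and put it to better use.

For every $\phi\in L^2(X)$, positivity of $k_g$ and Cauchy–Schwarz give

$$\kappa(\mathbb E\phi)^2\le\|\mathbb E[\phi f]\|^2+s\|\phi\|_2^2.$$

So $(\mathbb E[\phi f],\sqrt s\,\phi)\mapsto\sqrt\kappa\,\mathbb E\phi$ is a well-defined linear functional of norm at most one. By the Riesz representation theorem, there are a vector $b$ and a function $\zeta$, both of norm at most one, such that

$$\sqrt\kappa=\langle b,f(X)\rangle+\sqrt s\,\zeta(X)\quad\text{almost surely}.$$

Set $\psi=\langle b,f\rangle$. Then $\mathbb E|\psi(X)\psi(X')-\kappa|\le2\sqrt{\kappa s}+s$.

Take orthonormal vectors $\mathbf e_c$ indexed by the values of $\chi$, and define

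$$\tilde f(x)=(\mathrm{Id}-bb^\top)^{1/2}f(x)\ \oplus\ \psi(x)\,\mathbf e_{\chi(x)}.$$

Its kernel is $k_f(x,x')-\psi(x)\psi(x')\mathbf 1[\chi(x)\ne\chi(x')]$. Norms and positive-pair similarities are unchanged. Integrating (3) from $k_f$ to $k_{\tilde f}$ gives

$$-\tau\eta\le U(\tilde f)-U(f)\le-\alpha e^{-2\beta}\kappa+e^{2\beta}\big(2\sqrt{\kappa s}+s\big).$$

By the AM–GM inequality, $\kappa\le C(\tau,\alpha)(s+\eta)$. Together with (4) and (6), this gives the bound on $D$ for $\eta\le1$. For $\eta>1$ it follows from $D\in[0,1]$. The bound on $R$ follows from (4) and (5). ∎

Let two view models $\mathcal A,\mathcal A'$ share their labeled anchor. Say that $\mathcal A$ *simulates* $\mathcal A'$ with error $\epsilon$ if some randomized map, applied to a view of $\mathcal A$, has the conditional law of a view of $\mathcal A'$ up to total variation $\epsilon$, averaged over the anchor.

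**Lemma A.2 (Transfer).** *In this situation, every encoder $g$ for $\mathcal A'$ gives an encoder $f$ for $\mathcal A$ with*

$$L(f)\le L(g)+O(\epsilon),\qquad|D(f)-D(g)|+|R(f)-R(g)|=O(\epsilon).$$

*The implied constants depend only on $\tau$, $M$ and the smallest class frequency.*

*Proof.* Let $f(x)$ be the expectation of $g$ over the randomized map applied to $x$. If $\epsilon=0$, then $\bar f=\bar g$, so $D$ and $R$ agree. Apply the map independently to $X,X_1^-,\dots,X_M^-$. Convexity of log-sum-exp then gives $U(f)\le U(g)$.

In general, apply this argument to the simulated model. Replacing that model by $\mathcal A'$ changes $\bar g$ by at most $2\epsilon$ in expected norm, and hence changes $D$, the class centers and $R$ by $O(\epsilon)$. It changes $U(g)$ by at most $2(M+1)\epsilon$. ∎

*Proof of Theorem 2.3.* Take a view at rate $p$, delete each edge with probability $(q-p)/(1-p)$, and keep the component of the root. This simulates rate $q$ exactly, so Lemma A.2 gives $L^*(p)\le L^*(q)$.

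The same lemma turns $g$ into an encoder at rate $p$ with unchanged $D$ and $R$, and with loss at most $L^*(q)+\eta$. Comparing this encoder with $f$ by Lemma A.1 proves (1).

Finally, a constant encoder has loss $\log M$. For every encoder, Jensen's inequality gives $U\ge\tau\log M$, so $L\ge\log M-\beta$. ∎

### A.2 Proof of Theorem 2.4

We first construct a three-parameter family of candidate optima. We then make chosen members of this family optimal in Gaussian view models, and finally simulate these models by edge dropout on one graph.

#### Step 1: A three-parameter family

A view will have a *type* $u\in\{0,1,2\}$, independent of its anchor, with law

$$\pi=\big(p,\ p(1-p),\ (1-p)^2\big).$$

The label $y$ is a uniform sign. The candidate encoder has label coordinate $yw_u$. For $w\in\mathbb R^3$, define

$$\bar w=\sum_u\pi_uw_u,\qquad V(w)=\tau\,\mathbb E\log\sum_{j=1}^M e^{\beta\sigma_jw_{u_0}w_{u_j}},$$

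where the types $u_j\sim\pi$ and the uniform signs $\sigma_j$ are all independent. For $w\in(0,1)^3$, put

$$t_u=1-w_u^2,\qquad\lambda_u=\frac{2\pi_u\bar w-\partial_uV}{2w_u},\qquad\Phi=\sum_u\lambda_ut_u.\tag{7}$$

The intended value of $(L^*,D^*,R^*)$ is

$$\Xi(p,w)=\Big(\beta(V-\bar w^2-\Phi),\ \ 1-\bar w^2-\Phi,\ \ \log(1+e^{-2\bar w^2})\Big).$$

When all $\lambda_u$ are positive, let $r_u=\lambda_u\sqrt{t_u}/(\pi_u\sqrt\Phi)$. Then

$$\sum_u\frac{\pi_u^2r_u^2}{\lambda_u}=1,\qquad\Big(\sum_u\pi_ur_u\sqrt{t_u}\Big)^2=\Phi.\tag{8}$$

**Lemma A.3.** *There is $w^*\in(0,1)^3$ such that the following hold for all $(p,w)$ near $(p_*,w^*)$.*

(a) *All $\lambda_u$ are positive, and $0<r_0<r_1<r_2<1$.*

(b) *For any six vectors $a_{y,u}$ in the unit ball, regarded as an encoder of $(y,u)$,*

$$U(a)-\mathbb E_y\Big\|\sum_u\pi_ua_{y,u}\Big\|^2-\sum_u\lambda_u\big(1-\mathbb E_y\|a_{y,u}\|^2\big)\ \ge\ V-\bar w^2-\Phi.$$

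(c) *The Jacobian of $w\mapsto\Xi(p,w)$ is invertible.*

*Proof.* Write $V=\mathbb E\,Q(w_{u_0},\dots,w_{u_M})$, where

$$Q(x_0,\dots,x_M)=\tau\,\mathbb E_\sigma\log\sum_{j=1}^M e^{\beta\sigma_jx_0x_j}.$$

The function $Q$ is even and convex in each argument separately. Since $M\ge2$, it is strictly convex in $x_0$ when the other arguments are nonzero. We have $\partial_uV=2\pi_uh(w_u)$, where

$$h(x)=\frac12\sum_{j=0}^M\mathbb E\,\partial_jQ(w_{u_0},\dots,x,\dots,w_{u_M})$$

and $x$ occupies position $j$. For fixed $w\neq0$, the function $h$ is strictly increasing and $h(0)=0$. By (7),

$$\lambda_u/\pi_u=(\bar w-h(w_u))/w_u.\tag{9}$$

*Part (a).* Start at $w^\circ=(\frac12,\frac12,\frac12)$. There the softmax weights depend only on the signs. Put $\gamma=\mathbb E\sum_j\omega_j\sigma_j$. Clearly $\gamma<1$. Also $\gamma>0$, because $\gamma$ is the derivative at $\beta/4$ of the even, strictly convex function $x\mapsto\mathbb E\log\sum_je^{x\sigma_j}$.

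Differentiating $V$ along the diagonal gives $h(\frac12)=\gamma/2$. Hence $\lambda_u=(1-\gamma)\pi_u$ and $r_u=\sqrt{1-\gamma}$ at $w^\circ$. By continuity, $\lambda_u>0$ and $0<r_u<1$ near $(p_*,w^\circ)$. In that neighborhood, (9) shows that $w_0>w_1>w_2$ implies $r_0<r_1<r_2$.

*Part (b).* With $\lambda$ held fixed, the left side is a convex function $F(K)$ of the $6\times6$ Gram matrix $K$ of $a$. The right side is $F(K^*)$, where $K^*=a^*a^{*\top}$ and $a^*_{y,u}=yw_u$. Let $\Gamma$ be the symmetric gradient matrix of $F$ at $K^*$.

We first show that $\Gamma a^*=0$. The function $a\mapsto F(aa^\top)$ on $\mathbb R^6$ is invariant under the orthogonal involution $a_{y,u}\mapsto-a_{-y,u}$, which fixes $a^*$. Its gradient $2\Gamma a^*$ therefore lies in the fixed subspace $\{(yc_u)_{y,u}:c\in\mathbb R^3\}$. Its derivatives within this subspace are $\partial_uV-2\pi_u\bar w+2\lambda_uw_u$, which vanish by (7).

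At $w^\circ$, for any real function $\phi(y,u)$, formula (3) gives

$$\begin{aligned}\phi^\top\Gamma\phi&=\big[(\mathbb E\phi)^2+\gamma(\mathbb Ey\phi)^2\big]-\big[(\mathbb E\phi)^2+(\mathbb Ey\phi)^2\big]+(1-\gamma)\mathbb E\phi^2\\&=(1-\gamma)\big(\mathbb E\phi^2-(\mathbb Ey\phi)^2\big).\end{aligned}$$

Thus $\Gamma$ has five positive eigenvalues, and this persists near $(p_*,w^\circ)$. The sixth eigenvalue is zero because $\Gamma a^*=0$. So $\Gamma\succeq0$, and convexity gives

$$F(K)\ge F(K^*)+\langle\Gamma,K-K^*\rangle\ge F(K^*).$$

*Part (c).* Fix $p=p_*$. Since $\bar w>0$, it suffices that

$$Z(w)=\det(\nabla\bar w,\nabla V,\nabla\Phi)\ne0.$$

The function $Z$ is real-analytic on $(0,1)^3$. Fix distinct $w_1,w_2\in(0,1)$ and let $w_0\to0$. By (7) and $h(0)=0$, the product $w_0\Phi$ extends analytically to $w_0=0$, with value $\pi_0\bar w$. Hence $w_0^2\nabla\Phi\to(-\pi_0\bar w,0,0)$, and

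$$w_0^2|Z(w)|\longrightarrow2\pi_0\pi_1\pi_2\,\bar w\,|h(w_2)-h(w_1)|>0.$$

So $Z$ is not identically zero, and it is nonzero on a dense open set. Choose $w^*$ in this set, close to $w^\circ$, with $w_0^*>w_1^*>w_2^*$. ∎

By the inverse function theorem, there are a compact interval $I$ around $p_*$, a compact box $B$ centered at $\Xi(p_*,w^*)$, and a smooth map $w(p,\xi)$ on a neighborhood of $I\times B$ such that $\Xi(p,w(p,\xi))=\xi$. We take them small enough that Lemma A.3 applies throughout. We now regard $t,\lambda,\Phi,r$ as smooth functions of $(p,\xi)$.

#### Step 2: Comparing members of the family

A token designed for $(q,\xi')$ will have correlation $r_u(q,\xi')$ with its observation in a view of type $u$ at rate $q$. Its correlation at another rate $p$ will be $r_u(p\mid q,\xi')>0$, where

$$S_u(q,\xi')=\frac q{1-q}\cdot\frac{r_u(q,\xi')^2}{1-r_u(q,\xi')^2},\qquad r_u(p\mid q,\xi')^2=\frac{(1-p)S_u(q,\xi')}{p+(1-p)S_u(q,\xi')}.$$

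**Lemma A.4.** *After shrinking $B$, there is $C_2>0$ with the following property. Let $p\le q$ lie in $I$, and let $\xi=(\ell,d,\rho)$ and $\xi'=(\ell',d',\rho')$ lie in $B$. If*

$$\ell'-\ell\ge C_2\big[(q-p)+(d'-d)^2+(\rho'-\rho)^2\big],$$

*then*

$$H(p,\xi;q,\xi'):=\sum_u\frac{\pi_u(p)^2\,r_u(p\mid q,\xi')^2}{\lambda_u(p,\xi)}\le1.$$

*Proof.* Hold $p$ fixed and take differentials in $\xi$. By (7),

$$\mathrm d(V-\bar w^2)=-\sum_u2w_u\lambda_u\,\mathrm dw_u=\sum_u\lambda_u\,\mathrm dt_u.$$

Since $\tau\ell=V-\bar w^2-\sum_u\lambda_ut_u$, it follows that $\tau\,\mathrm d\ell=-\sum_ut_u\,\mathrm d\lambda_u$.

By (8), $H=1$ on the diagonal $(q,\xi')=(p,\xi)$. On that diagonal we therefore have

$$\mathrm d_{\xi'}H=-\mathrm d_\xi H=\sum_u\frac{\pi_u^2r_u^2}{\lambda_u^2}\,\mathrm d\lambda_u=\frac1\Phi\sum_ut_u\,\mathrm d\lambda_u=-\frac\tau\Phi\,\mathrm d\ell.$$

In particular, the first derivatives in $d'$ and $\rho'$ vanish. Also $0<\Phi\le1$ by (8). Taylor's theorem now gives a constant $C_0>0$ such that, for $\ell'\ge\ell$,

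$$H\le1-\tau(\ell'-\ell)+C_0\big[(q-p)+\|\xi'-\xi\|_2^2\big].$$

Shrink $B$ until $C_0|\ell'-\ell|\le\tau/2$ throughout it, and take $C_2=2C_0/\tau$. ∎

#### Step 3: Gaussian view models

Suppose first that $J=\{p_1<\dots<p_T\}$, and write $\xi_i=\xi(p_i)$ and $\ell_i=\ell(p_i)$. The anchor consists of a uniform sign $y$ and independent tokens $z_1,\dots,z_T\sim N(0,\mathrm{Id}_m)$.

A view in the model $\mathcal A_j$ shows $y$, an independent type $u\sim\pi(p_j)$, and the observations

$$Y_i=r_{i,u}z_i+\sqrt{1-r_{i,u}^2}\;g_i\qquad(i\ge j).$$

Here $r_{i,u}=r_u(p_j\mid p_i,\xi_i)$, and the $g_i$ are fresh standard Gaussian vectors. In this step, $\pi,w,t,\lambda,\Phi$ are evaluated at $(p_j,\xi_j)$.

**Lemma A.5.** *Every encoder for $\mathcal A_j$ has loss at least $\ell_j$. As $m\to\infty$, there are encoders with $(L,D,R)\to\xi_j$.*

*Proof.* Given $(y,u)$, the vector $Y=(Y_i)_{i\ge j}$ is standard Gaussian. Expand an encoder in orthonormal Hermite polynomials:

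$$f(y,u,Y)=a_{y,u}+\sum_{\nu\ne0}\hat f_{y,u}(\nu)\,\mathrm{He}_\nu(Y).$$

Conditioning on the labels and types of the $M+1$ independent views, Jensen's inequality gives $U(f)\ge U(a)$.

Mehler's formula gives

$$\mathbb E[\mathrm{He}_\nu(Y)\mid z,u]=c_{\nu,u}\mathrm{He}_\nu(z),\qquad c_{\nu,u}=\prod_{i\ge j}r_{i,u}^{|\nu_i|},$$

where $|\nu_i|$ is the degree in the $i$th token. For $\nu\ne0$, pick $i\ge j$ with $|\nu_i|\ge1$. Then $c_{\nu,u}\le r_{i,u}$ for all three types. By (2) and Lemma A.4, $\sum_u\pi_u^2c_{\nu,u}^2/\lambda_u\le1$. Cauchy–Schwarz yields

$$\Big\|\sum_u\pi_uc_{\nu,u}\hat f_{y,u}(\nu)\Big\|^2\le\sum_u\lambda_u\|\hat f_{y,u}(\nu)\|^2.$$

Summing over $\nu\ne0$, and using Parseval's identity with $\|f\|\le1$, we get

$$1-D(f)=\mathbb E\|\bar f\|^2\le\mathbb E_y\Big\|\sum_u\pi_ua_{y,u}\Big\|^2+\sum_u\lambda_u\big(1-\mathbb E_y\|a_{y,u}\|^2\big).$$

Lemma A.3(b) now gives $\tau L(f)\ge V-\bar w^2-\Phi=\tau\ell_j$.

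For the second claim, take

$$f=\big(yw_u,\ \sqrt{t_u}\,Y_j/\|Y_j\|\big).$$

For two views of one anchor with types $u,u'$, the cosine between their copies of $Y_j$ tends in probability to $r_ur_{u'}$. For independent anchors it tends to zero. Bounded convergence and (8) give $1-D\to\bar w^2+\Phi$ and $U\to V$. The class centers are $(\pm\bar w,0)$, so $R=\log(1+e^{-2\bar w^2})$. ∎

#### Step 4: A finite graph

Fix $m$, and let $n$ be large. Choose $p_i^+\in(p_i,p_{i+1})$, where $p_{T+1}=1$. An *$i$-gate* between two nodes consists of $N_i=\lceil(1-p_i^+)^{-n}\rceil$ internally disjoint paths of length $n$. At rate $p_j$, it connects its endpoints with probability

$$1-\big(1-(1-p_j)^n\big)^{N_i}.$$

As $n\to\infty$, this tends to one if $i\ge j$, and to zero otherwise.

Write $S_{i,u}=S_u(p_i,\xi_i)$ and $S_{i,-1}=0$. By Lemma A.3(a), the numbers $\theta_{i,l}=\sqrt{S_{i,l}-S_{i,l-1}}$ are positive for $l=0,1,2$. For a Gaussian anchor $(y,z)$, build a connected graph from the following parts.

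- A path $o_0o_1o_2$.
- A set of $n'$ *clique nodes*, which form a clique together with $o_0$.
- For each $i\le T$ and $l\in\{0,1,2\}$, a hub joined to $o_l$ by its own $i$-gate.
- For each coordinate $c\le m$, a group of $n+\lfloor\sqrt n\,\theta_{i,l}z_{i,c}\rfloor$ leaves attached to hub $(i,l)$. This number is clipped to $[0,2n]$.

All clique nodes share one feature. Leaves have feature $(i,l,c)$, and every other node has a feature naming its position. Every feature also includes $y$, which is the label of all these nodes. Choose $n'$ so large that the clique nodes always make up at least a $1-1/n$ fraction of the component.

The vector of leaf counts takes finitely many values. Let $\mathcal G$ be a finite disjoint union of such components, in which the frequencies of these values are within total variation $1/n$ of their law under Gaussian $z$. Use the same multiplicities for both labels. Then the classes are balanced, and view invariance holds exactly.

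Couple a uniform node of $\mathcal G$ with a Gaussian anchor having the same label. We can do this so that, with probability $1-o(1)$, the node is a clique node whose component has the counts prescribed by $z$. We treat the coupled pair as the common anchor, which changes $L,D,R$ in neither model.

**Claim.** *Dropout at rate $p=p_j$ on $\mathcal G$ and the model $\mathcal A_j$ simulate each other with error $o(1)$ as $n\to\infty$.*

*Proof.* Call the component without its leaves the *skeleton*. All clique nodes are equivalent under automorphisms, so the rooted skeleton does not depend on $z$ or on which clique node is the root.

Let $u$ be the largest $l$ such that $o_l$ remains connected to $o_0$. Its law is $\pi(p)$. With probability $1-o(1)$, the root remains connected to $o_0$, and exactly the gates with $i\ge j$ connect their endpoints. On this event, the view consists of the surviving skeleton component and the surviving leaf counts $N_{i,l,c}$ for $i\ge j$ and $l\le u$. Given $z$, the numbers of surviving leaf edges are independent binomial variables, independent of the dropout on the skeleton.

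Add an independent uniform variable on $(-\frac12,\frac12)$ to each count. Then subtract $n(1-p)$ and divide by $\sqrt{np(1-p)}$. For fixed $z$, the local de Moivre–Laplace theorem and Scheffé's lemma show that the results converge jointly in total variation to independent variables

$$W_{i,l,c}\sim N\Big(\sqrt{(1-p)/p}\;\theta_{i,l}z_{i,c},\ 1\Big).$$

Dominated convergence gives the same conclusion on average over $z$. Since $\sum_{l\le u}\theta_{i,l}^2=S_{i,u}$, the variables

$$Y_{i,c}=\frac{\sum_{l\le u}\theta_{i,l}W_{i,l,c}}{\sqrt{S_{i,u}}\,\sqrt{1+(1-p)S_{i,u}/p}}$$

have exactly the conditional law required in $\mathcal A_j$. This gives one simulation.

For the other, note that the component of $(W_{i,l,c})_{l\le u}$ orthogonal to $(\theta_{i,l})_{l\le u}$ is standard Gaussian and independent of $(z,Y)$. We can therefore regenerate $W$ from $(u,Y)$, undo the scaling, and round to obtain the counts. We sample the dropout on the skeleton conditionally on $u$, which needs no knowledge of $z$. In both directions, inputs on which the procedure is undefined are mapped arbitrarily. ∎

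By the claim and Lemmas A.2 and A.5, we have $L^*(p_j)\ge\ell_j-o(1)$. The same lemmas give an encoder on $\mathcal G$ with loss at most $\ell_j+o(1)$, whose $D$ and $R$ are within $o(1)$ of their targets. Here $m$ is chosen large first, and then $n$. Lemma A.1 applies with $\alpha=1/2$, and its constant is independent of $m$ and $n$. Hence

$$(L^*(p_j),D^*(p_j),R^*(p_j))=\xi_j+o(1)\qquad\text{for all }j\le T.$$

This proves the theorem for finite $J$.

#### Step 5: Intervals

Let $J$ be a closed interval. Choose a finite grid, containing its endpoints, such that $\xi$ varies by at most $\eta'$ on each cell. Realize $\xi$ on the grid with error $\eta'$.

For $p\in[p_j,p_{j+1}]$, monotonicity gives $0\le L^*(p)-L^*(p_j)\le3\eta'$. By Theorem 2.3, $D^*(p)$ and $R^*(p)$ are within $\sqrt{3C_1\eta'}$ of their values at $p_j$. Taking $\eta'$ small completes the proof. ∎

### A.3 Proof of Corollaries 2.5, 3.1 and 3.2

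*Corollary 2.5.* Let $(\ell_*,d_*,\rho_*)$ be the center of $B$, and set $\ell(p)=\ell_*+3C_2(p-p_*)$. The Hölder conditions imply (2). They also give $|a|,|b|\le\sqrt{|J|}$. So for a sufficiently short $J\subset I$, all the curves in question stay in $B$, and Theorem 2.4 applies. ∎

*Corollary 3.1.* By (1), each drop raises $L^*$ by at least $\varepsilon^2/C_1$. Hence there are at most $C_1\beta\varepsilon^{-2}$ drops.

For the lower bound, let $a=b$ be the triangle wave between $0$ and $2\varepsilon$ with period $8\varepsilon^2$, starting from zero at $p_*$. Its increments are at most

$$\min\{2\varepsilon,\ |q-p|/(2\varepsilon)\}\le\sqrt{|q-p|}.$$

Apply Corollary 2.5 with accuracy $\varepsilon/2$. Each of the $\lfloor|J|/(8\varepsilon^2)\rfloor$ full periods contains a rise and a drop of size ε in both curves. ∎

*Corollary 3.2.* For part 1, group the rates by their reported loss into bins of width $\varepsilon^2/(2C_1)$, and list one rate from each nonempty bin. The reported values span at most $\beta+2\eta$, which gives the stated length. Two rates in one bin have true losses within $\varepsilon^2/C_1$. By (1), their downstream losses are within ε.

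For part 2, choose $N=\lfloor|J|/(8\varepsilon^2)\rfloor$ disjoint open subintervals of $J$, each of length $8\varepsilon^2$. Let $b_i$ be the symmetric downward tent of depth $2\varepsilon$ on the $i$th subinterval, and zero elsewhere. Realize $a=0$ and $b=b_i$ by Corollary 2.5, with accuracy $\min\{\eta,\varepsilon/3\}$.

The pair $(\ell,d_*)$ is an admissible input for all $N$ graphs. On the $i$th graph, every rate outside the $i$th subinterval is suboptimal by at least $4\varepsilon/3$. On this common input, the list must therefore meet each subinterval with probability at least $1/2$. Its expected length is at least $N/2$. ∎

## B Further Explanation

### B.1 View-Averaged Embeddings

Liu et al. evaluate the encoder on the unaugmented graph. A component with $k$ edges survives dropout intact with probability $(1-p)^k$. When such views are rare, a near-minimizer can be changed arbitrarily on them at almost no cost. We therefore use the view average, as Saunshi et al. (2022) do. We make no claim about the value of the encoder on the unaugmented graph.

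### B.2 Unit Norm and Finite Width

Let $\varrho$ be the probability that views of two independent anchors coincide. Start from a minimizer $f$. For each view $x$, append the value $\sqrt{1-\|f(x)\|^2}$ in a coordinate used only by $x$. The new encoder has unit norm. Its alignment error is no larger, and by (3) its value of $U$ is larger by at most $e^{2\beta}\varrho$.

Now multiply by a Gaussian matrix with $k$ rows and normalize. Each inner product changes by $O(k^{-1/2})$ in expected absolute value. By (3), some choice of the matrix changes the loss by $O_\tau(k^{-1/2})$.

Theorem 2.3 therefore applies to the best unit-norm encoders of width $k$, with $\eta=O_\tau(\varrho+k^{-1/2})$ and $\varrho$ taken as the larger of its values at the two rates. In the graphs of Theorem 2.4, $\varrho\to0$ uniformly on $I$. Indeed, with high probability a view reveals the number of surviving clique edges, and this binomial variable has vanishing atoms. So Theorem 2.4 also holds for optimal unit-norm encoders of every sufficiently large width.

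## C Related Work

**Augmentation Strength.** Wang and Isola (2020) identified alignment and uniformity as the two effects of InfoNCE. Tian et al. (2020), Wang et al. (2022), Zhang et al. (2025) and Liu et al. (2024) explain why an intermediate strength can be best. We are not aware of an earlier bound on how often the effect of strength can reverse, or of a matching construction. Prescribing a learning curve is in the spirit of Chen et al. (2021), who vary the number of features in linear regression.

**Contrastive Learning Theory.** Arora et al. (2019), Wang et al. (2022) and Bao et al. (2022) compare contrastive and supervised losses for a fixed distribution of positive pairs. Li et al. (2026) bound excess retrieval error by the square root of the excess contrastive loss, which is the closest analogue of Lemma A.1. Saunshi et al. (2022) and Robinson et al. (2021) construct minimizers with poor downstream behavior. Our examples need no choice among minimizers, since in our setting all minimizers have the same $D$ and $R$.

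**Techniques.** Convexity of InfoNCE in the similarities is well known; see, for example, Nguyen et al. (2026). The comparison across rates parallels the Pythagorean inequality for projections onto nested convex sets. Lemma A.2 is a comparison of experiments in the sense of Le Cam (1964), and the gates follow the idea of Moore and Shannon (1956) of building sharp switches from unreliable relays.
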